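# From the Uniform to the Arcsine Law: Sharp Bounds for Matérn Kernel Quadrature of Growing Order on an Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Sobolev kernel of fixed order $\alpha$, Bandoni, Robert and Stoehr propose to draw quadrature nodes from a power $p^\star$ of the integration density. On an interval, $p^\star$ flattens to the uniform density as $\alpha$ grows, whereas Gauss nodes follow the arcsine law. We determine the transition between the two. We consider Matérn kernels of integer Sobolev order and fixed length-scale on $[-1,1]$, an integration density that is positive almost everywhere, and $n$ nodes with $\alpha/n\to\theta\in(0,\infty)$. Errors are compared up to factors $e^{o(n)}$. We construct densities $p_\theta$, given by elliptic integrals and independent of the target. Every optimal sequence of designs has limiting density $p_{\theta/2}$, which is the arcsine density exactly when $\theta\ge2$. For $\theta<2$ we compute the minimal error. For $\theta<1$ and proposals bounded in some $L^\beta$ with $\beta>1$, independent sampling is best with $p_\theta$, and $n$ such samples match $n/2$ optimal nodes. In the same range, the error under $p^\star$ exceeds the minimal error by a factor of at least $C(\theta)^{\alpha-o(\alpha)}$, where $C(\theta)>8/\pi$ and $C(\theta)\to2e$ as $\theta\to0$.

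**Keywords:** Bayesian Quadrature, Optimal Design, Lower Bounds, Total Positivity, Potential Theory

## 1 Introduction

When an integrand is expensive to evaluate, the location of the evaluations largely decides how accurately its integral can be computed. Kernel quadrature supplies optimal weights for any given nodes, so the remaining task is to choose the nodes.

Bandoni, Robert and Stoehr (2026) address this task for kernels of Sobolev order $\alpha$. In dimension one, with integration density $\rho$ and a design adapted to a density $p$, they bound the worst-case error under regularity conditions by a multiple of $n^{-\alpha}J(p)^{1/2}$, where $J(p)=\int p^{-2\alpha}\rho^2$. Independent samples satisfy the same bound up to a logarithm. The minimiser of $J$ is the tempered density
$$p^\star\propto\rho^{\gamma},\qquad \gamma=2/(2\alpha+1).$$

Their discussion ends with a contrast. For a positive target, $p^\star$ becomes uniform as $\alpha\to\infty$. Yet optimal rules for flat Gaussian kernels approach Gauss rules (Karvonen and Särkkä, 2020), whose nodes follow the arcsine law. The order of the limits in $n$ and $\alpha$ therefore appears to matter. This raises the question of how far the tempering rule extends when the order is comparable to the budget.

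We answer this for Matérn kernels on $[-1,1]$, targets that are positive almost everywhere, and $\alpha/n\to\theta>0$. Write $v$ for the decay rate of the kernel. We find explicit densities $p_\theta$ and an explicit function $\kappa$, increasing from $2/\pi$ to $e/2$ on $(0,1)$, such that the worst-case error behaves as follows.

| Design | Range | Asymptotic value of $(n/v)\,\mathrm{error}^{1/\alpha}$ |
|---|---|---|
| Optimal nodes (limiting density $p_{\theta/2}$) | $\theta<2$ | $\kappa(\theta/2)/2$ |
| Independent samples from $p_\theta$ | $\theta<1$ | $\kappa(\theta)$ |
| Independent samples from any other $p\in L^\beta$, $\beta>1$ | $\theta<1$ | larger than $\kappa(\theta)$ |
| Independent samples from $p^\star$ | $\theta<1$ | at least $2e/\pi$ |

Thus tempering is exponentially suboptimal however small $\theta>0$ is, even among independent sampling schemes. The arcsine law takes over for optimal nodes precisely at $\theta=2$. These results do not conflict with the fixed-order theorems of Bandoni et al., whose constants and thresholds depend on $\alpha$.

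**Outline.** Section 2 sets the notation and Section 3 recalls the problem and earlier work. Section 4 states the results and Section 5 discusses their scope. Appendix A contains the proofs.

## 2 Notations

Let $\mathsf X=[-1,1]$ and let $\Pi$ be a probability measure on $\mathsf X$ with density $\rho$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to Lebesgue measure on $\mathsf X$.

For a finite multiset $Y\subset\mathsf X$, put $N_Y(x)=\prod_{y\in Y}(x-y)$. A sequence of multisets *has limit* $P$ if its empirical probability measures converge weakly to $P$.

The complete elliptic integrals of modulus $m\in(0,1)$ are
$$K=\int_0^{\pi/2}(1-m^2\sin^2t)^{-1/2}dt,\qquad E=\int_0^{\pi/2}(1-m^2\sin^2t)^{1/2}dt.$$
Their values at modulus $\sqrt{1-m^2}$ are $K'$ and $E'$. Legendre's relation is $EK'+E'K-KK'=\pi/2$.

## 3 Bayesian Quadrature

**Problem formulation.** The Matérn kernel with Sobolev order $\alpha\in\mathbb N$, decay rate $v>0$ and unit variance is
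$$k(x,y)=C_\alpha v^{2\alpha-1}\int_{\mathbb R}\frac{e^{i\omega(x-y)}}{(v^2+\omega^2)^{\alpha}}\,d\omega,\qquad C_\alpha=\frac{\Gamma(\alpha)}{\sqrt\pi\,\Gamma(\alpha-1/2)}.$$
A length-scale $\ell$ corresponds to $v=\sqrt{2\alpha-1}/\ell$. Let $\mathcal H_k$ be the reproducing kernel Hilbert space (RKHS) of $k$ on $\mathsf X$.

For a design $X\subset\mathsf X$, the Bayesian quadrature weights minimise the worst-case error over the unit ball of $\mathcal H_k$. The minimum equals the posterior standard deviation of the integral, and is
$$\operatorname{wce}(X)=\sup\{|\Pi(f)|:\ \|f\|_{\mathcal H_k}\le1,\ f|_X=0\}.$$
We write $\operatorname{wce}_n$ for its infimum over designs of $n$ points. Lower bounds on these quantities apply to all weights, signed or not.

**Existing results at fixed order.** Ritter (2000) treats asymptotically optimal design densities for weighted integration in dimension one. Krieg and Sonnleitner (2024) show that uniform independent points attain the optimal order for Lebesgue integration on bounded convex domains. Widom (1963) gives the eigenvalue asymptotics of a fixed stationary kernel, which account for the value $\kappa(0+)=2/\pi$. Gauss rules for the eigenfunctions of an integral operator, which we use for our upper bound, appear in Yarvin and Rokhlin (1998) and in Roustant, Lüthen and Gamboa (2022).

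**Existing results at high smoothness.** The closest work is that of Böttcher and Widom (2007). They show that the smallest eigenvalue of the clamped problem of order $2\alpha$ on $[0,1]$ is asymptotic to $\sqrt{8\pi\alpha}\,(4\alpha/e)^{2\alpha}$. This is the seminorm analogue of the single endpoint $\kappa(1-)=e/2$.

For polynomial interpolation, the necessity of the arcsine law is the Kalmár–Walsh theorem (Walsh, 1969). Node distributions between the uniform and arcsine laws arise for other function classes, including band-limited functions (Xiao, Rokhlin and Yarvin, 2001) and Gaussian radial basis functions (Platte and Driscoll, 2005). We know of no earlier determination of the eigenvalues, the minimal error or the optimal nodes for Sobolev kernels whose order is proportional to $n$.

## 4 Sampling Theory at Growing Order

### 4.1 Main idea and overview

This subsection is informal. The functional $J$ treats the error as a sum of local contributions. At order $\alpha$, however, about $\alpha$ neighbouring nodes interact. When $\alpha$ is comparable to $n$, the endpoints affect a fixed fraction of the interval.

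We therefore work with the Fourier transform $F$ of the error functional, with frequencies scaled by $\alpha$. It is an entire function of exponential type. For a stable and accurate rule, it roughly satisfies $|F(t)|\le\min(1,|t/\tau|^\alpha)$, where $\tau$ measures the accuracy.

The largest growth compatible with this bound solves an obstacle problem, of the kind familiar in weighted potential theory (Saff and Totik, 1997). We solve that problem explicitly. The solution shows that, near a point $x$, the rule must reproduce all frequencies below $\alpha s(x)$, for an explicit function $s$. Interpolation then needs node density $\alpha s/\pi$. Optimal quadrature needs half as much, because each node acts as a double zero. Independent samples do not obtain this saving.

### 4.2 The limiting densities

For $\theta\in(0,1)$, define $m\in(0,1)$ and $a,b,c$ by
$$\frac1\theta=\frac12+\frac{2K}{\pi^2}\{2E-(1-m^2)K\},\qquad b=\frac{2K}\pi,\quad a=mb,\quad c=b\sqrt{1-E/K}.\tag{1}$$
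The combination of elliptic integrals in the first equation also occurs in the phase transition of Douglas and Kazakov (1993). For $\theta\ge1$, set $a=c=0$ and $b=1/\theta$. In both cases the function
$$\xi(t)=\frac1t\int_b^t\frac{u^2-c^2}{\sqrt{(u^2-a^2)(u^2-b^2)}}\,du,\qquad t\ge b,\tag{2}$$
increases from $0$ to $1$. Define
$$s(x)=\xi^{-1}(|x|),\qquad p_\theta(x)=\frac\theta\pi\,s(x),\qquad P_\theta(dx)=p_\theta(x)\,dx.\tag{3}$$
For $\theta<1$, define also
$$\tau(\theta)=b\sqrt m\,\exp\Big\{\frac b2\big[(1+m^2)K'-2E'\big]\Big\},\qquad\kappa(\theta)=\frac1{\theta\,\tau(\theta)}.\tag{4}$$

**Proposition 1.** *These objects are well defined. Each $p_\theta$ is a probability density and lies in $L^\beta$ for all $\beta<2$. It is the arcsine density $1/(\pi\sqrt{1-x^2})$ if and only if $\theta\ge1$, and it tends to $1/2$ in $L^1$ as $\theta\to0$. On $(0,1)$, the function $\kappa$ is continuous and strictly increasing, with limits $2/\pi$ and $e/2$.*

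**Assumptions.**

- **(H1)** The integers $\alpha=\alpha_n$ satisfy $\alpha/n\to\theta\in(0,\infty)$. The decay rates $v=v_n$ are bounded away from zero and satisfy $v=o(n)$.
- **(H2)** The target $\Pi$ is fixed, and $\rho>0$ almost everywhere on $\mathsf X$.
- **(H3)** The design $X_n$ consists of $n$ independent samples from a density that may depend on $n$. These densities are bounded in $L^\beta(\mathsf X)$ for some $\beta>1$, and the corresponding measures converge weakly to $P$.

Condition (H1) covers every fixed length-scale. Condition (H2) requires neither smoothness nor doubling. Condition (H3) is used only for random designs. It excludes proposals that concentrate on a prescribed set of nodes.

### 4.3 Deterministic designs

**Theorem 2.** *Assume (H1) and (H2).*

*(a) If $\theta<2$, then*
$$\lim_{n\to\infty}\frac nv\,\operatorname{wce}_n^{1/\alpha}=\frac{\kappa(\theta/2)}2.$$

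*(b) For every $\theta\in(0,\infty)$, if $n$-point designs $X_n$ have a limit other than $P_{\theta/2}$, then*
$$\liminf_{n\to\infty}\Big(\frac{\operatorname{wce}(X_n)}{\operatorname{wce}_n}\Big)^{1/\alpha}>1.$$
*Consequently, all sequences of $n$-point designs with $\operatorname{wce}(X_n)\le e^{o(n)}\operatorname{wce}_n$ have limit $P_{\theta/2}$.*

**Remark.** The proof also gives the Mercer spectrum. If $\theta<1$, the $n$-th eigenvalue $\mu_n$ of $k$ on $L^2(\mathsf X)$ satisfies $\mu_n^{1/(2\alpha)}\sim\kappa(\theta)v/n$.

### 4.4 Random designs

The limit $P_{\theta/2}$ is necessary for optimality, but it is not sufficient. For independent samples, a different member of the family is best.

**Theorem 3.** *Assume (H1)–(H3) with $\theta<1$. The following statements hold almost surely.*

*(a) If $P=P_\theta$, then $\lim\,(n/v)\operatorname{wce}(X_n)^{1/\alpha}=\kappa(\theta)$.*

*(b) If $P\ne P_\theta$, then $\liminf\,(n/v)\operatorname{wce}(X_n)^{1/\alpha}>\kappa(\theta)$.*

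*(c) If $P$ is uniform, then $\liminf\,(n/v)\operatorname{wce}(X_n)^{1/\alpha}\ge2e/\pi$.*

By Theorem 2(a), the error in (a) agrees, up to $e^{o(n)}$, with the minimal error of $\lfloor n/2\rfloor$ nodes for the same kernel. Within (H3), independence therefore costs exactly a factor of two in the number of evaluations.

### 4.5 The tempered proposal

**Corollary 4.** *Assume (H1) and (H2) with $\theta<1$. Let $X_n^\star$ and $X_n^\theta$ consist of $n$ independent samples from $p^\star$ and $p_\theta$, respectively. Almost surely,*
$$\liminf\Big(\frac{\operatorname{wce}(X_n^\star)}{\operatorname{wce}(X_n^\theta)}\Big)^{1/\alpha}\ge\frac{2e}{\pi\kappa(\theta)}>\frac4\pi,\qquad\liminf\Big(\frac{\operatorname{wce}(X_n^\star)}{\operatorname{wce}_n}\Big)^{1/\alpha}\ge\frac{4e}{\pi\kappa(\theta/2)}>\frac8\pi.$$
*As $\theta\to0$, the two $\theta$-dependent bounds tend to $e$ and $2e$.*

Since $J(p^\star)\le J(p_\theta)$, the functional $J$ ranks these two proposals in the wrong order in this regime.

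## 5 Discussion

When the order is proportional to the budget, the optimal node distribution depends only on their ratio, and not on the target. It moves from the uniform law to the arcsine law. The arcsine law is reached when $\alpha$ equals $2n$ to first order, which is the number of polynomial conditions that a Gauss rule satisfies.

The results are one-dimensional, since they rely on total positivity, and they do not resolve factors $e^{o(n)}$. We have not treated $\theta=0$, $\theta=\infty$, or independent sampling with $\theta\ge1$. In particular, we make no claim about the leading constant at fixed order. For $p^\star$ we prove a lower bound and do not determine the exact exponent. The analogous transition for targets on $\mathbb R$ is also left open.

## Appendix A. Proofs

We first solve the obstacle problem and use it to locate a set of reference nodes. We then move these nodes to an arbitrary design by a rational multiplier. This gives Theorem 2, and a deletion argument gives the lower bounds of Theorem 3.

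Throughout, $\alpha\to\infty$, and $v$ is bounded away from zero with $\varepsilon=v/\alpha\to0$. We write $A\preceq B$ for $A\le e^{o(\alpha)}B$, and $C$ for constants independent of $n$. The statements hold for all admissible sequences, so the estimates are uniform. They may also be applied along subsequences, or with $\alpha\pm1$ in place of $\alpha$ and the same $v$.

### A.1 Preliminaries

Put $w(\omega)=(v^2+\omega^2)^{1/2}$ and
$$\|f\|_{(\alpha)}=\alpha^{-\alpha}\inf\Big\{\|w^\alpha\hat f\|_{L^2(\mathbb R)}:\ f(x)=\int e^{i\omega x}\hat f(\omega)\,d\omega\ \text{ on }\mathsf X\Big\}.$$
This is the RKHS norm of the kernel $k_\alpha$ defined by $k=(C_\alpha/v)\varepsilon^{2\alpha}k_\alpha$. Let $\mathcal E(X)$ be the worst-case error in this norm. Then
$$\operatorname{wce}(X)=(C_\alpha/v)^{1/2}\varepsilon^\alpha\mathcal E(X),\qquad(C_\alpha/v)^{1/2}=e^{o(\alpha)}.\tag{5}$$
For a finite measure $\nu$ on $\mathsf X$, put $F_\nu(z)=\int e^{i\alpha zx}\,d\nu(x)$. The dual norm of $\nu$ is given by
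$$\|\nu\|_*^2=\alpha\int_{\mathbb R}|F_\nu(t)|^2(\varepsilon^2+t^2)^{-\alpha}\,dt.\tag{6}$$
Write $D_\zeta f(x)=\{f(x)-f(\zeta)\}/(x-\zeta)$.

**Lemma 5.**

*(a) For $y\in\mathsf X$, both $\|f\|_{(\alpha)}$ and $\|D_yf\|_{(\alpha)}$ are at most $C\alpha\|f\|_{(\alpha+1)}$.*

*(b) Fix $\Lambda>0$. If $\hat f$ is supported in $[-\Lambda\alpha,\Lambda\alpha]$ and $|\operatorname{Im}\zeta|\le1/(2\Lambda)$, then $\|D_\zeta f\|_{(\alpha)}\preceq\alpha^{-\alpha}\|w^\alpha\hat f\|_{L^2(\mathbb R)}$.*

*(c) For all $z\in\mathbb C$, $|F_\nu(z)|\le C\|\nu\|_*(|z|+\varepsilon+1/\alpha)^\alpha e^{\alpha|\operatorname{Im}z|}$.*

*Proof.* For $\omega>0$, the transform of $D_\zeta f$ is $i\int_\omega^\infty\hat f(t)e^{i(t-\omega)\zeta}dt$. The case $\omega<0$ is symmetric.

For real $\zeta$, the product of this transform with $w(\omega)^\alpha$ has modulus at most $\int_\omega^\infty w^{\alpha+1}|\hat f|\,dt/t$. Hardy's inequality then gives the bound on $D_yf$ in (a). The bound on $f$ follows from $w\ge v$.

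For (b), note that $\alpha(\log w)'(t)\ge1/(2\Lambda)$ for $v\le t\le\Lambda\alpha$. Hence
$$\{w(\omega)/w(t)\}^\alpha e^{(t-\omega)/(2\Lambda)}\le e^{v/(2\Lambda)},\qquad0\le\omega\le t\le\Lambda\alpha.$$
The corresponding integral operator has norm at most $\Lambda\alpha e^{v/(2\Lambda)}=e^{o(\alpha)}$.

For (c), the function $F_\nu(z)e^{i\alpha z}(z+i\varepsilon)^{-\alpha}$ lies in the Hardy space $H^2$ of the upper half-plane. Its boundary norm is $\alpha^{-1/2}\|\nu\|_*$. With the symmetric statement in the lower half-plane, this gives
$$|F_\nu(z)|\le\|\nu\|_*(\alpha|\operatorname{Im}z|)^{-1/2}(|z|+\varepsilon)^\alpha e^{\alpha|\operatorname{Im}z|}.$$
Now average over a disc of radius $1/\alpha$. ∎

The next lemma is the reason why the target does not affect the answer.

**Lemma 6.** *Assume (H2). If $\|f\|_{(\alpha)}\le e^{C\alpha}\|f\|_\infty$ and the sets $B\subset\mathsf X$ have Lebesgue measure tending to zero, then $\|f\|_\infty\preceq\int_{\mathsf X\setminus B}|f|\,d\Pi$. The same holds for Lebesgue measure.*

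*Proof.* Normalise so that $\|f\|_\infty=1$. We have $\|f^{(\alpha)}\|_2\le\sqrt{2\pi}\,\alpha^\alpha e^{C\alpha}$. Hence there is a fixed $\eta>0$ such that, on any interval $I$ of length $\eta$, $f$ is within $e^{-\alpha}$ of a Taylor polynomial $T$ of degree $\alpha-1$. Choose $I$ to contain a maximiser of $|f|$.

Fix $\delta\in(0,1/9)$. The Remez inequality (Borwein and Erdélyi, 1995, Theorem 5.1.1) implies that if $|T|\le t$ on a subset of $I$ of measure at least $(1-\delta)\eta$, then $|T|\le te^{3\alpha\sqrt\delta}$ on $I$. So, for large $\alpha$, we have $|f|\ge\frac14e^{-3\alpha\sqrt\delta}$ on a set of measure at least $\delta\eta$.

By (H2), sets of measure at least $\delta\eta/2$ have $\Pi$-mass bounded away from zero. Let $\alpha\to\infty$ and then $\delta\to0$. ∎

**Total positivity.** Let $\phi_0,\phi_1,\dots$ be the eigenfunctions of $k_\alpha$ on $L^2(\mathsf X)$, with eigenvalues $d_0^2\ge d_1^2\ge\cdots$. Put $V_M=\operatorname{span}(\phi_0,\dots,\phi_M)$.

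The kernel is a multiple of a convolution power of $e^{-v|x|}$. Thus $\det[k_\alpha(x_i,y_j)]\ge0$ for increasing tuples $x$ and $y$ (Schoenberg, 1951). The inequality is strict for $x=y$, by positive definiteness.

Under these two conditions, the theorem of Kellogg (1918) states that $\Delta(x)=\det[\phi_i(x_j)]_{i,j=0}^M$ has no zero on $-1<x_0<\dots<x_M<1$. The identity
$$(d_0\cdots d_M)^2\Delta(x)=\int_{y_0<\dots<y_M}\det[k_\alpha(x_i,y_j)]\,\Delta(y)\,dy$$
extends this to tuples that contain the endpoints. So $V_M$ is a Chebyshev space on $\mathsf X$. We use two consequences.

- By Krein's theorem (Karlin and Studden, 1966, Chapter II), some rule with $n$ nodes and positive weights agrees with $\Pi$ on the $2n$-dimensional space $V_{2n-1}$.
- Let the *reference nodes* $Z=\{z_0,\dots,z_M\}$ maximise $|\Delta|$. Their Lagrange functions $\ell_j\in V_M$ satisfy $\|\ell_j\|_\infty=1$, and $\ell_j/N_{Z\setminus\{z_j\}}$ does not change sign.

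**Subharmonic functions.** We use the following facts (Ransford, 1995, Theorems 3.4.3 and 3.6.9). Let $u_n$ be subharmonic on a domain and locally uniformly bounded above. Then the upper semicontinuous regularisation $u$ of $\limsup u_n$ is subharmonic or identically $-\infty$. If $u\le\psi$ with $\psi$ continuous, then $u_n\le\psi+o(1)$ locally uniformly (Hartogs' lemma). On a domain with non-polar boundary, the maximum principle for functions bounded above allows finitely many exceptional boundary points.

### A.2 The extremal function

Fix $\theta>0$. Put $H_0=\min(1,1/\theta)$ and $\Omega=\mathbb C\setminus\{t\in\mathbb R:|t|\ge b\}$. On the closed upper half-plane define
$$H(z)=-i\int_b^z\frac{u^2-c^2}{\sqrt{(u^2-a^2)(u^2-b^2)}}\,du,\qquad G(z)=\operatorname{Re}\int_b^z\frac{H(u)}u\,du\quad(z\neq0),$$
where the root is asymptotic to $u^2$ at infinity. Extend $G$ by $G(\bar z)=G(z)$.

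**Lemma 7.**

*(a) $G$ is continuous off $0$, and $G(z)-|\operatorname{Im}z|\to0$ at infinity. On the real line, $G<0$ for $|t|<b$ and $G=0$ for $|t|\ge b$.*

*(b) $G-H_0\log|z|$ is $C^1$ on the closed upper half-plane. Its upward derivative on $\mathbb R$ is an even, non-negative extension of $\xi$ that vanishes for $a\le|t|\le b$.*

*(c) Put $U(z)=H_0\log|z|+\pi^{-1}\int_{-a}^a\log|z-t|\,\xi(t)\,dt$. Then $G-U$ is continuous on $\mathbb C$ and harmonic on $\Omega$. Moreover,*
$$H_0+\frac1\pi\int_{-a}^a\xi=\frac1\theta=\frac1\pi\int_{-1}^1s.$$

*(d) If $\theta<1$, then $a<\tau<b$, and $G(t)\le\log|t/\tau|$ on $\mathbb R$ with equality on $[-a,a]$.*

*Proof.* For $\theta\ge1$ we have $H(z)=-i\sqrt{z^2-b^2}$ and $s(x)=b/\sqrt{1-x^2}$, and (a)–(c) follow directly.

Let $\theta<1$ and $R(t)=|(t^2-a^2)(t^2-b^2)|^{1/2}$. The integrals of $1/R$ and $t^2/R$ equal $K/b$ and $b(K-E)$ over $(0,a)$. Over $(a,b)$ they equal $K'/b$ and $bE'$. By (1) and Legendre's relation,
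$$\int_0^a\frac{c^2-t^2}R\,dt=0,\qquad\int_a^b\frac{t^2-c^2}R\,dt=1.$$
In particular $0<c<a$. The boundary values of $H$ are therefore as follows.

- On $[b,\infty)$, $H(t)=-it\xi(t)$.
- On $[a,b]$, $H$ is real and decreases from $1$ to $0$.
- On $[0,a]$, $H(t)=1-it\xi(t)$, where we define $t\xi(t)=\int_0^t(c^2-u^2)R^{-1}du\ge0$.

Also $H(-\bar z)=\overline{H(z)}$. Since $H$ is real on the imaginary axis and imaginary on $[b,\infty)$, its expansion at infinity has no constant term:
$$H(z)=-i(z-A/z)+O(|z|^{-3}),\qquad A=\tfrac12(a^2+b^2)-c^2=\tfrac1\theta-\tfrac12.$$
On the real line, $tG'(t)=\operatorname{Re}H(t)$, and the upward derivative of $G$ is $-\operatorname{Im}H(t)/t$. This proves (a) and (b).

The integrand in (2) exceeds $1$, so $t\xi(t)-t$ increases to its limit $0$. Hence $\xi<1$ and $\xi'>0$ on $(b,\infty)$, and $1-\xi(t)\sim A/t^2$.

By (b), the distributional Laplacian of $G$ is $2\pi H_0\delta_0+2\xi(t)\,dt$. This gives the first part of (c). Next integrate $H^2/z$ and $(H+iz)/z$ around a large upper half-disc indented at $0$, and take imaginary parts. We obtain
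$$-2\int_{-a}^a\xi-\pi+2\pi A=0,\qquad\int_{\mathbb R}(1-\xi)=\pi.$$
The first identity gives $1+\pi^{-1}\int_{-a}^a\xi=1/\theta$. The area under the graph of $s$ is $\int_{\mathbb R}(1-\xi)+\int_{-a}^a\xi=\pi/\theta$.

For (d), integration by parts gives $G(a)=\log(a/\tau_0)$, where
$$\log\tau_0=\int_a^b\frac{t^2-c^2}R\log t\,dt.$$
Thus $a<\tau_0<b$. Since $tG'(t)\le1$, with equality on $(0,a]$, statement (d) holds with $\tau_0$ in place of $\tau$.

It remains to identify $\tau_0$. The map $t\mapsto ab/t$ preserves $dt/R$ on $(a,b)$, and $(R/t)'=(a^2b^2/t^2-t^2)/R$. Symmetrising and integrating by parts,
$$\log\frac{\tau_0}{\sqrt{ab}}=\frac12\int_a^b\frac{t^2-a^2b^2/t^2}R\log\frac t{\sqrt{ab}}\,dt=\frac12\int_a^b\frac R{t^2}\,dt=\frac12\int_a^b\frac{a^2+b^2-2t^2}R\,dt.$$
The last expression is $\frac b2[(1+m^2)K'-2E']$, so $\tau_0=\tau$. ∎

*Proof of Proposition 1.* Use $b\in(1,\infty)$ as the parameter in (1) and (4). We have $dE/dm=(E-K)/m$ and $dK/dm=\{E-(1-m^2)K\}/\{m(1-m^2)\}$. Together with Legendre's relation, these give
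$$\frac{d(1/\theta)}{db}=\frac{2E}\pi,\qquad\frac{d\log\tau}{db}=\frac{2EK'}{\pi b}.$$
At $b=1$ we have $\theta=1$, and $E$ decreases from $\pi/2$ to $1$. So (1) has a unique solution, $1<\theta b<\pi/2$, and $\theta b\to\pi/2$ as $\theta\to0$.

Lemma 7 shows that $p_\theta$ is a density and that $p_\theta(x)=O((1-|x|)^{-1/2})$. Its minimum is $p_\theta(0)=\theta b/\pi$. This exceeds the arcsine value $1/\pi$ when $\theta<1$. It tends to $1/2$ as $\theta\to0$, which gives the $L^1$ limit.

Next, $d\log\kappa/db=(2E/\pi)(\theta-K'/b)<0$, because $K'>\pi/2$. As $m\to1$ we have $\tau/b\to1$, so $\kappa\to2/\pi$. As $m\to0$ we have $b=1+O(m^2)$, $K'=\log(4/m)+o(1)$ and $E'\to1$. Hence $\tau\to2/e$ and $\kappa\to e/2$. ∎

### A.3 Eigenvalues and reference nodes

In this subsection and the next, $\theta$ denotes the limit of $\alpha/M$.

**Proposition 8.** *Let $\alpha/M\to\theta\in(0,\infty)$.*

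*(a) If $\theta<1$, then $d_M^{1/\alpha}\to1/\tau(\theta)$. In all cases $d_M\ge e^{-C\alpha}$ eventually, with $C$ depending only on $\theta$.*

*(b) Both $\inf_{g\in V_{M-1}}\|f-g\|_\infty$ and $\|f-\sum_jf(z_j)\ell_j\|_\infty$ are $\preceq d_M\|f\|_{(\alpha)}$.*

*(c) The reference nodes $Z$ have limit $P_\theta$.*

*Proof.* **Step 1: upper bounds on $d_M$.** By the min–max principle, $d_M$ is at most the supremum of $\|\nu\|_*$ over $\nu=\varphi\,dx$ with $\|\varphi\|_2=1$, subject to any $M$ linear constraints. For such $\nu$, the function $F=F_\nu$ satisfies $|F(z)|\le\sqrt2e^{\alpha|\operatorname{Im}z|}$.

First require a zero of order $M'=\min(M,\alpha-1)$ at the origin. Taylor's formula gives $|F(t)|\le\sqrt2e^\alpha|t|^{M'}$ on $\mathbb R$. By (6),
$$d_M\preceq e^\alpha\varepsilon^{M'-\alpha}.\tag{7}$$

Now let $\theta<1$. By Lemma 7(c), we can choose $t_1,\dots,t_{M-\alpha}\in[-a,a]$ such that $\alpha^{-1}\sum\delta_{t_j}$ converges weakly to $\xi\,dt/\pi$ on $[-a,a]$. Require that $Q(z)=z^\alpha\prod(z-t_j)$ divide $F$.

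The subharmonic functions $\alpha^{-1}\log|F/Q|$ are at most $|\operatorname{Im}z|-U+o(1)$, locally uniformly off $[-a,a]$. By the maximum principle they are locally uniformly bounded above on $\mathbb C$. Let $u$ be their regularised upper limit. Then $u-(G-U)$ is subharmonic on $\Omega$, with non-positive upper limits on the boundary and at infinity. Hence $u\le G-U$.

Since $\xi$ is bounded, truncating the logarithm shows that $\alpha^{-1}\log|Q|\le U+o(1)$ uniformly on $[-b,b]\setminus\{0\}$. Hartogs' lemma and Lemma 7(d) then give $|F(t)|\preceq|t/\tau|^\alpha$ on $[-b,b]$. For $|t|\ge b>\tau$ we use $|F|\le\sqrt2$. By (6),
$$d_M\preceq\tau(\theta)^{-\alpha}.\tag{8}$$

**Step 2: uniform approximation.** Fix $\lambda>0$ and put $\bar d=\max(d_M,\lambda^\alpha)$. Let $\|f\|_{(\alpha)}\le1$, and let $g$ be $f$ minus its orthogonal projection on $V_{M-1}$. Then $\|g\|_{(\alpha)}\le1$ and $\|g\|_2\le d_M$. Either $\|g\|_\infty\le\lambda^\alpha$ or Lemma 6 applies. In both cases $\|g\|_\infty\preceq\bar d$.

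The measures
$$\nu_y=\delta_y-\sum_j\ell_j(y)\delta_{z_j},\qquad y\in\mathsf X,$$
annihilate $V_M$ and have total variation at most $M+2$. Hence $\|\nu_y\|_*\preceq\bar d$.

**Step 3: a bound on the transforms.** Suppose that one of the following holds:

- $\vartheta\in(0,1)$ and $d_M\preceq\tau(\vartheta)^{-\alpha}$;
- $\vartheta=\theta\ge1$.

In Steps 3 and 4, the objects of Lemma 7 refer to $\vartheta$. Take any points $y=y_n$, put $F=F_{\nu_y}$, and let $u$ be the regularised upper limit of $\alpha^{-1}\log|F|$. The total variation bound gives $u\le|\operatorname{Im}z|$.

If $\vartheta<1$, Step 2 with $\lambda=1/\tau$ and Lemma 5(c) give $u\le|\operatorname{Im}z|+\log|z/\tau|$.

If $\vartheta\ge1$, Step 2 with $\lambda=1$, (7) and Lemma 5(c) give $|F(z)|\le e^{C\alpha}|z|^{M'}$ on $|z|=\varepsilon$. This bound also holds on $|z|=1$, and hence between the two circles. So $u\le H_0\log|z|+C$ for $0<|z|<1$.

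In both cases $u-G$ is subharmonic and bounded above on $\Omega\setminus[-a,a]$. Its boundary values are non-positive, except possibly at $0$. Therefore
$$|F|\preceq e^{\alpha G}\quad\text{locally uniformly on }\mathbb C\setminus\mathbb R.\tag{9}$$

**Step 4: counting nodes.** We test $\nu_y$ on Gaussian wave packets, a standard device of analytic microlocal analysis (Sjöstrand, 1982). Fix $I=[x_0-r,x_0+r]\subset(0,1)$ and $b<\sigma<\sigma'<s(x_0-r)$. For $y\in I$ and $|t|\le\sigma$,
$$\int e^{i\alpha tx-\alpha(x-y)^2/2}\,d\nu_y(x)=\sqrt{\frac\alpha{2\pi}}\int_{\mathbb R}F(z)e^{-i\alpha(z-t)y-\alpha(z-t)^2/2}\,dz.\tag{10}$$

Choose $x_1$ with $\xi(\sigma')<x_1<x_0-r$. By Lemma 7(a,b), for all small $\eta>0$ we have $G(t'-i\eta)\le\eta x_1$ whenever $|t'|\le\sigma'$. Move the contour to $z=t'-i\eta$. The integrand then has modulus
$$|F(t'-i\eta)|\exp\{\alpha[-\eta y+\eta^2/2-(t'-t)^2/2]\}.$$
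Use (9) for $|t'|\le\sigma'$, and $|F|\le(M+2)e^{\alpha\eta}$ elsewhere. For a small fixed $\eta$, both parts are exponentially small. So (10) is exponentially small, uniformly in $y$ and $t$.

Suppose that $\#(Z\cap I)\le(2r\sigma/\pi-\delta)\alpha$ along a subsequence, for some $\delta>0$. Put $L=\lfloor\delta\alpha\rfloor$, and let $T$ be a multiple of
$$\cos^L\Big(\frac{\pi(x-x_0)}{2r}\Big)\prod_{z\in Z\cap I}\sin\frac{\pi(x-z)}{2r}.$$
Since $|T|$ has period $2r$, we can normalise so that $T(y)=\sup_{\mathbb R}|T|=1$ for some $y\in I$. Then $T$ is a combination of $O(\alpha)$ exponentials $e^{i\alpha tx}$ with $|t|\le\sigma$, with coefficients bounded by $1$.

Bernstein's inequality gives $|T^{(L)}|\le(\alpha\sigma)^L$. Also $T$ has zeros of order at least $L$ at both ends of $I$. By Taylor's formula, $\operatorname{dist}(y,\partial I)\ge L/(e\alpha\sigma)$, which is bounded away from zero.

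The function $f(x)=T(x)e^{-\alpha(x-y)^2/2}$ thus equals $1$ at $y$ and is exponentially small on $Z$. So $\nu_y(f)\to1$. But the bound on (10) gives $\nu_y(f)\to0$, a contradiction.

We conclude that $\liminf\alpha^{-1}\#(Z\cap I)\ge|I|\min_Is/\pi$. The same argument, with the contour moved upwards, applies in $(-1,0)$. Summing over disjoint intervals gives
$$\liminf\alpha^{-1}\#(Z\cap O)\ge P_\vartheta(O)/\vartheta\qquad\text{for every open }O\subset\mathsf X.\tag{11}$$

**Step 5: conclusion.** By (8), we may always take $\vartheta=\theta$. Then (11) and the portmanteau theorem give (c).

Let $\theta<1$, and suppose that $d_M\le\tau(\vartheta)^{-\alpha}$ along a subsequence for some $\vartheta<\theta$. Then (11) with $O=\mathsf X$ gives $1/\theta\ge1/\vartheta$, which is false. Continuity of $\tau$ and (8) now give the limit in (a). For $\theta\ge1$, use $d_M\ge d_{2\alpha}$. Finally, (b) is Step 2 with $\lambda=e^{-C}$. ∎

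### A.4 Fooling functions with prescribed zeros

The next result moves the zeros of a Lagrange function to an arbitrary multiset. If that multiset has the wrong limit, the norm decreases exponentially.

**Proposition 9.** *Let $\alpha/M\to\theta\in(0,\infty)$ and $0\le L=o(M)$. Let multisets $Y$ of $M-L$ points have limit $P$. There are functions $h=gN_Y$, with $g\ge0$ continuous and $\|h\|_\infty=1$, such that*
$$\|qh\|_{(\alpha)}\preceq e^{-\delta_P\alpha}\,\|q\|_\infty/d_M\qquad\text{for all polynomials }q\text{ of degree at most }L.$$
*Here $\delta_P\ge0$ depends only on $P$ and $\theta$, and $\delta_P>0$ if $P\ne P_\theta$.*

*Proof.* Write $N_Y/N_Z=\sum_iA_i/(x-z_i)$ and choose $j$ to maximise $|A_j|$. Put
$$R(x)=\frac{(x-z_j)N_Y(x)}{A_jN_Z(x)},\qquad h_0=\ell_jR.$$
Then $h_0(z_j)=1$, and $h_0/N_Y$ is continuous and does not change sign. We take $h=\pm h_0/\|h_0\|_\infty$. It suffices to bound $\|qh_0\|_{(\alpha)}$ when $\|q\|_\infty=1$.

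The rational function $qR$ is bounded at infinity, so $qR=B_\infty+\sum_{i\ne j}B_i/(x-z_i)$. Its residues satisfy $|B_i|=|q(z_i)(z_i-z_j)A_i/A_j|\le2$. Since $\ell_j(z_i)=0$ for $i\ne j$,
$$qh_0=B_\infty\ell_j+\sum_{i\ne j}B_iD_{z_i}\ell_j.\tag{12}$$

*High frequencies.* We have $\ell_j=\int k_\alpha(\cdot,y)\varphi(y)\,dy$ with $\|\varphi\|_2\le\sqrt2/d_M^2$. The corresponding transform is $\hat\ell_j=(\alpha/w)^{2\alpha}\int e^{-i\omega y}\varphi(y)\,dy$. It satisfies
$$\alpha^{-\alpha}\|w^\alpha\hat\ell_j\|_{L^2(\mathbb R)}=\|\ell_j\|_{(\alpha)}\le\sqrt2/d_M.$$
Split $\ell_j=f_1+f_2$, where $f_1$ carries the frequencies $|\omega|\le\Lambda\alpha$. By Plancherel's theorem, $\|f_2\|_{(\alpha+1)}\le C\Lambda^{1-\alpha}/d_M^2$. By Proposition 8(a), we can fix $\Lambda=\Lambda(\theta)$ so that this is eventually at most $e^{-\alpha}/d_M$. Lemma 5(a) gives
$$\Big\|\sum_{i\ne j}B_iD_{z_i}f_2\Big\|_{(\alpha)}\preceq e^{-\alpha}/d_M.$$

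*Low frequencies.* Put $\eta=1/(2\Lambda)$, and let $\Gamma_\eta$ be the curve at distance $\eta$ from $\mathsf X$. The function $f_1$ is entire, so
$$\sum_{i\ne j}B_iD_{z_i}f_1=\frac1{2\pi i}\oint_{\Gamma_\eta}q(\zeta)R(\zeta)\,D_\zeta f_1\,d\zeta.$$
Also $|B_\infty|\le\max_{\Gamma_\eta}|qR|$, and $|q|\le C^L$ on $\Gamma_\eta$. By (12) and Lemma 5(b),
$$\|qh_0\|_{(\alpha)}\preceq\big(\max_{\Gamma_\eta}|R|+e^{-\alpha}\big)/d_M.\tag{13}$$

*The size of $R$.* By Proposition 8(c), locally uniformly off $\mathsf X$,
$$\frac1\alpha\log\Big|\frac{N_Y(\zeta)}{N_Z(\zeta)}\Big|\longrightarrow W(\zeta)=\frac1\theta\int\log|\zeta-x|\,d(P-P_\theta)(x).$$
On $\Gamma_{\eta/2}$ we have $|N_Y/N_Z|\le2(M+1)|A_j|/\eta$. Hence
$$\max_{\Gamma_\eta}|R|\preceq e^{-\delta\alpha},\qquad\delta=\max_{\Gamma_{\eta/2}}W-\max_{\Gamma_\eta}W.$$
The function $W$ is harmonic off $\mathsf X$, including at infinity. By the strong maximum principle $\delta\ge0$, with equality only if $W$ is constant. In that case $P$ and $P_\theta$ have the same moments and so coincide. Take $\delta_P=\min(\delta,1)$ in (13). ∎

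### A.5 Proof of Theorem 2

Take $M=2n$, so that $\alpha/M\to\theta/2$.

*Upper bound.* Let $X$ and $w_1,\dots,w_n>0$ be the nodes and weights of the rule that is exact on $V_{2n-1}$. The function $f_0=k(\cdot,0)$ satisfies $e^{-v}\le f_0\le1$ on $\mathsf X$ and $\|f_0\|_{(\alpha)}\preceq\varepsilon^\alpha$. By Proposition 8(b) and (7), some $g\in V_{2n-1}$ satisfies $\|f_0-g\|_\infty\preceq e^\alpha\varepsilon^{M'}$. This distance is eventually below $e^{-v}/2$.

Exactness on $g$ gives $\sum w_i\le4e^v\preceq1$. For every $f$ vanishing on $X$, it follows that
$$|\Pi(f)|\le\Big(1+\sum_iw_i\Big)\inf_{g\in V_{2n-1}}\|f-g\|_\infty\preceq d_{2n}\|f\|_{(\alpha)}.$$
Hence $\mathcal E(X)\preceq d_{2n}$.

*Lower bound.* Let $X_n$ have limit $P$. Apply Proposition 9 with $L=0$ to the multiset in which each node appears twice. The resulting $h$ is non-negative and vanishes on $X_n$. Lemma 6 gives $1\preceq\Pi(h)$, and so
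$$e^{\delta_P\alpha}d_{2n}\preceq\mathcal E(X_n).\tag{14}$$

Every sequence of designs has a subsequence with a limit. By (5), we obtain $\operatorname{wce}_n=e^{o(\alpha)}\varepsilon^\alpha d_{2n}$. Proposition 8(a) then gives (a), and (14) gives (b). ∎

### A.6 Random designs

Call a sequence of sets $X$ *regular* if $\lim_{r\to0}\limsup_n\mathcal R(X,r)=0$, where
$$\mathcal R(X,r)=\max_{x\in X}\frac1{\#X}\sum_{x'\in X,\ 0<|x'-x|\le r}\log\frac1{|x'-x|},\qquad r\le1.$$
Equispaced grids are regular.

**Lemma 10.** *Under (H3), almost surely, the samples are regular and have limit $P$. The same holds for samples of size $n+o(n)$.*

*Proof.* The limit follows from Hoeffding's inequality and the Borel–Cantelli lemma.

Put $t=(1-1/\beta)/2$ and condition on one sample point $x$. Each other point $x'$ contributes an independent term $S=\mathbf 1_{|x'-x|\le r}\log(1/|x'-x|)$. Hölder's inequality gives $\mathbb Ee^{tS}\le1+Cr^t$. For a sample of size $N$, Markov's inequality and a union bound give
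$$\mathbb P\{\mathcal R(X,r)>2Cr^t/t\}\le Ne^{-NCr^t}.$$
This is summable for each $r$. Apply the Borel–Cantelli lemma for $r=1/2,1/3,\dots$ ∎

The next lemma moves zeros between two sets with the same limit.

**Lemma 11.** *Let $\alpha/M\to\theta$ and $0\le L=o(M)$. Let regular sets $X$ of $M$ points and multisets $Y$ of $M-L$ points have the same limit $P$, with a density in $L^\beta$ for some $\beta>1$. Suppose that $f|_X=0$ and $\|f\|_{(\alpha+1)}\le e^{C\alpha}\|f\|_\infty$. Then $h=fN_Y/N_X$ satisfies*
$$\|f\|_\infty\preceq\|h\|_\infty,\qquad\|qh\|_{(\alpha)}\preceq\|q\|_\infty\|f\|_{(\alpha+1)}\quad(\deg q\le L).$$

*Proof.* Let $U_P(x)=\int\log|x-y|\,dP(y)$. By Hölder's inequality, replacing $|x-y|$ by $\max(|x-y|,r)$ changes $U_P$ uniformly little as $r\to0$. For this truncated kernel, the empirical potentials converge uniformly on $\mathsf X$.

It follows that $M^{-1}\log|N_Y|\le U_P+o(1)$ uniformly on $\mathsf X$. It also follows that $M^{-1}\log|N_Y|$ and $M^{-1}\log|N_X|$ both tend to $U_P$ in $L^1(\mathsf X)$. Regularity gives $M^{-1}\log|N_X'(x)|\ge U_P(x)-o(1)$, uniformly for $x\in X$.

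The residues of $qN_Y/N_X$ are therefore $\preceq\|q\|_\infty$, and its value at infinity is at most $2^L\|q\|_\infty$ in modulus. Partial fractions and Lemma 5(a) give the second bound. Off a set of measure $o(1)$ we have $|N_Y/N_X|\ge e^{-o(\alpha)}$, so Lemma 6 gives the first. ∎

Call $\lambda>0$ a *fooling rate* for $(\theta,P)$ if the conclusion of Proposition 9 holds for all sequences as there, with the bound $\|qh\|_{(\alpha)}\preceq\lambda^{-\alpha}\|q\|_\infty$. Such a function $h$ oscillates, so its integral could be small. We now show that independent samples cannot benefit from this cancellation.

**Lemma 12.** *Assume (H1)–(H3), and let $\lambda$ be a fooling rate for $(\theta,P)$. Then $\liminf\mathcal E(X_n)^{1/\alpha}\ge\lambda$ almost surely.*

*Proof.* Add $n'=\lfloor n^{3/4}\rfloor$ independent samples to $X_n$, and call the result $X'$. Fix $\lambda'\in(0,\lambda)$. Call $x\in X'$ *essential* if $\mathcal E(X'\setminus\{x\})\ge(\lambda')^\alpha$. We claim that, on the event of Lemma 10, there are eventually more than $n'$ essential points.

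The claim proves the lemma. Given the unordered set $X'$, the added points form a uniformly random subset of size $n'$. If there are more than $n'$ essential points, this subset misses all of them with probability at most $\exp\{-n'^2/(n+n')\}$, which is summable. If it contains one, then $\mathcal E(X_n)\ge(\lambda')^\alpha$.

Suppose that, along a subsequence, the set $T$ of essential points has at most $n'$ elements. By Lemma 6, there are numbers $\delta=\delta_n\to0$ with $\delta\ge1/\alpha$ such that
$$\int|f|\,d\Pi\ge e^{-\delta\alpha}\|f\|_\infty\quad\text{whenever }\|f\|_{(\alpha)}\le(e/\lambda)^\alpha\|f\|_\infty.\tag{15}$$
Put $r=\delta^{1/4}$ and $L=\lceil12\alpha r^2\rceil=o(\alpha)$.

Let $Y$ be $X'$ with the points of $T$ doubled. Take a fooling function $h=gN_Y$ at order $\alpha+1$, with $M=\#Y+2L$. Choose $y$ with $|h(y)|=1$, so that $y\notin X'$. Put $I=(y-r,y+r)$ and $S=(X'\setminus T)\cap I$. For $x\in S$, let $x^*$ be the endpoint of $I$ on the same side of $y$ as $x$. Define
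$$q(t)=\Big(1-\frac{(t-y)^2}4\Big)^L,\qquad Q(t)=\prod_{x\in S}\frac{t-x^*}{t-x},\qquad f=qhQ.$$

The function $f$ does not change sign on $I\cap\mathsf X$, because the zeros of $N_YQ$ in $I$ are double. Each factor of $Q$ is at least $1$ at $y$. Outside $I$, each factor lies between $0$ and its value at $y$. Hence $|f(y)|\ge1$, and
$$|f|\le e^{-Lr^2/4}|f(y)|\le e^{-\delta\alpha-2}\|f\|_\infty\quad\text{on }\mathsf X\setminus I.\tag{16}$$

Partial fractions give
$$f=qh+\sum_{x\in S}c_xD_x(qh),\qquad|c_x|\le e^{(n+n')\mathcal R(X',2r)}\preceq1.$$
By Lemma 5(a), the functions $qh$ and $D_x(qh)$ have $\|\cdot\|_{(\alpha)}$-norm $\preceq\lambda^{-\alpha}$. The same then holds for $f$. So (15) applies, and together with (16) it gives $|\Pi(f)|\ge\frac12e^{-\delta\alpha}$.

Therefore $qh$, or $D_x(qh)$ for some $x\in S$, has an integral of modulus at least $e^{-o(\alpha)}$. The first function vanishes on $X'$, and the second on $X'\setminus\{x\}$. In either case some point outside $T$ is essential for large $n$, a contradiction. ∎

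*Proof of Theorem 3.* By (5), $(n/v)\operatorname{wce}(X_n)^{1/\alpha}\sim\mathcal E(X_n)^{1/\alpha}/\theta$. By Propositions 8(a) and 9, $e^{\delta_P}/\tau(\theta)$ is a fooling rate. Lemma 12 gives (b) and the lower bound in (a).

For the upper bound in (a), let $f$ vanish on $X_n$ with $\|f\|_{(\alpha)}\le1$. We may assume that $\|f\|_\infty\ge\tau^{-\alpha}$. Let $Z$ be the $n$ reference nodes at order $\alpha-1$, which have limit $P_\theta$. The function $h=fN_Z/N_{X_n}$ vanishes on $Z$. Lemma 11 and Proposition 8, both at order $\alpha-1$, give
$$|\Pi(f)|\le\|f\|_\infty\preceq\|h\|_\infty\preceq\tau^{-\alpha}\|h\|_{(\alpha-1)}\preceq\tau^{-\alpha}.$$

For (c), it suffices to show that $2e\theta/\pi$ is a fooling rate for the uniform law. Let $x_j=-1+2j/M$ for $0\le j\le M$. Let $f$ be the kernel interpolant at order $\alpha+1$ with $f(x_0)=1$ and $f=0$ on $X=\{x_1,\dots,x_M\}$. By Cramer's rule and total positivity, $f/N_X$ does not change sign.

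The quantity $1/\|f\|_{(\alpha+1)}$ is the distance, in the dual norm, from $\delta_{x_0}$ to the span of $\delta_{x_1},\dots,\delta_{x_M}$. So for some polynomial $Q$ with $Q(0)=1$,
$$\|f\|_{(\alpha+1)}^{-2}\ge\frac M2\int_{-\pi}^\pi|Q(e^{it})|^2\Big(\frac{\alpha+1}{w(Mt/2)}\Big)^{2\alpha+2}dt.$$

We now use Szegő's argument for the prediction error of a stationary sequence (Grenander and Szegő, 1958). The mean of $\log|Q(e^{it})|$ is non-negative. Jensen's inequality therefore gives
$$\liminf\frac1\alpha\log\frac1{\|f\|_{(\alpha+1)}}\ge\frac1\pi\int_0^\pi\log\frac{2\theta}t\,dt=\log\frac{2e\theta}\pi.$$
Lemma 11, applied to the regular grid $X$, moves the zeros of $f$ to any multiset $Y$ of $M-L$ points with uniform limit. Normalising the result gives the required fooling function, and Lemma 12 proves (c). ∎

*Proof of Corollary 4.* For $\gamma\le1/2$ we have $\rho^{2\gamma}\le1+\rho$. Also $\rho^\gamma\to1$ almost everywhere, by (H2). Hence the densities $p^\star$ are eventually bounded in $L^2$ and converge to $1/2$. They therefore satisfy (H3) with $P$ uniform. The density $p_\theta$ satisfies (H3) by Proposition 1. Now combine Theorem 3(c) with Theorems 3(a) and 2(a), and use the range of $\kappa$. ∎
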